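# Domain Randomization Without Adaptive Switching: A Short Proof of the Sim-to-Real Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain randomization trains one policy on a random simulator and deploys it in an unknown environment. Chen, Hu, Jin, Li and Wang bounded the loss of this policy by comparing it with specially designed learning algorithms. Their most general bound relies on a data-dependent rule for changing policies and on an analysis of how often that rule fires. We show that neither is needed. It suffices to replan every $\lceil\sqrt{H/d}\rceil$ steps, where $H$ is the horizon and $d$ is the eluder dimension. This gives one short proof for finite and infinite simulator classes, with explicit constants and no extra logarithms. An elementary testing argument handles separated classes. We also show that the printed theorem for infinite classes is missing a hypothesis on the optimal value, and we prove it with the same rate once this is repaired.

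## 1 Introduction

A policy trained in simulation must cope with physical parameters that were unknown during training. Domain randomization addresses this by drawing the parameters afresh in each training episode. Chen et al. (2022) modeled the result as the history-dependent policy with the best average value over a class of Markov decision processes (MDPs). Their main result bounds its *sim-to-real gap* over $H$ steps. The bound is polylogarithmic in $H$ for separated finite classes (their Theorem 1). It is of order $\sqrt H$, up to logarithms, for finite classes (their Theorem 2) and, with an added smoothness term, for infinite classes (their Theorem 4).

The substance of their proof is the construction of a *base policy* that does well in every model of the class. Such a policy repeatedly selects a plausible model and acts optimally for it. Each change of model can cost as much as the diameter $D$. Chen et al. therefore change models only when an importance score crosses a threshold, and prove that this happens $\tilde O(d)$ times.

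That is far fewer changes than the theorem requires. Suppose the model is changed every $\tau$ steps, regardless of the data. The changes cost about $DH/\tau$. Acting on data that are up to $\tau$ steps old costs only an additive $Dd\tau$. At $\tau\approx\sqrt{H/d}$, both costs lie below the statistical error already present in the bound.

This note contributes the following.

- **One short proof of both square-root bounds.** The importance score, the low-switching lemma, the sensitivity bound on which that lemma rests, and the separate algorithm for finite classes are all removed. What remains is one concentration argument, one counting argument and a telescoping sum, each proved in full.
- **A short proof for separated classes.** We explore for a fixed time and then take a maximum-likelihood model. This needs no elimination tournament, smoothing of kernels or sub-exponential tail bounds, and it gives $\delta^{-2}$ in place of $\delta^{-4}$.
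- **A correction for infinite classes.** Theorem 4 of Chen et al. is false as printed (Proposition 1), so we cannot prove it verbatim. Under its exact hypotheses, we prove its bound with one additional term. That term is absorbed when the Lipschitz assumption also covers the optimal value. Their Theorems 1 and 2, and the regret bound behind their Theorem 4 (their Theorem 7), are recovered with no change of hypotheses.

## 2 Related Work

**Theory of domain randomization.** The framework, the reduction to base policies and the link to average reward are due to Chen et al. (2022). Our Lemmas 1 and 2 are versions of their first two lemmas, and we reprove them. Hu et al. (2022) treat linear quadratic Gaussian systems, again with an importance score. Fickinger et al. (2025) report a tightened $O(M^3\log(MH))$ bound for $M$ separated simulators, so we claim no novelty for that dependence on $M$ and $H$.

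**Average-reward learning with function approximation.** Adaptive replanning is standard in this area (Jaksch et al., 2010). Chen et al. combine the value-targeted regression of Ayoub et al. (2020) with a sensitivity bound of Kong et al. (2021) and an eluder lemma of Jin et al. (2021). He et al. (2024) cover more general classes. They also switch adaptively, and control the switches through a transferability condition. We keep value-targeted regression, and we define confidence sets by near-minimal loss as Jin et al. do.

**Data-independent schedules.** Our two estimates have well-known sources. Lemma 3 is the least-squares argument of Russo and Van Roy (2013). Lemma 4 is a form of their counting argument, with the additive episode-length term found by Osband and Van Roy (2014). Fixed batches in episodic learning were studied by Wang et al. (2021). The closest precedent for our schedule is Xu et al. (2022). They resample a tabular model at independent geometric intervals of mean $\sqrt{H/(SA)}$, with $S$ states and $A$ actions, and bound the Bayesian regret. Our observation is that the same balance gives the worst-case bounds of Chen et al. in full.

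## 3 Preliminaries

### 3.1 Episodic MDPs

All models share a finite state space $\mathcal S$ of size $S$, a finite action space $\mathcal A$, a reward function $R:\mathcal S\times\mathcal A\to[0,1]$, an initial state $s_1$ and a horizon $H$. A model $\mathcal M$ is specified by its transition kernel $P_{\mathcal M}$. We take $H\ge3$, since otherwise all gaps are at most $2$. Logarithms are natural.

Policies may depend on the whole history. Write
$$V^\pi_{\mathcal M}=\mathbb E_{\mathcal M,\pi}\sum_{t=1}^H R(s_t,a_t),\qquad V^*_{\mathcal M}=\max_\pi V^\pi_{\mathcal M},\qquad P_{\mathcal M}\lambda(s,a)=\sum_{s'}P_{\mathcal M}(s'\mid s,a)\lambda(s').$$

### 3.2 Standard Facts

Beyond elementary probability, including optional stopping, we use three textbook results.

1. *The optimality equation* (Puterman, 1994, Chapters 8–9). A finite communicating MDP has an optimal gain $\rho_{\mathcal M}\in\mathbb R$ and a bias $\lambda_{\mathcal M}:\mathcal S\to\mathbb R$ such that, for every $s$,
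$$\rho_{\mathcal M}+\lambda_{\mathcal M}(s)=\max_a\,[R(s,a)+P_{\mathcal M}\lambda_{\mathcal M}(s,a)].\tag{1}$$
We fix one bias for each model, shifted to have minimum $0$. We let $\pi_{\mathcal M}(s)$ be a maximizing action in (1).
2. *Hoeffding's lemma.* If $y\in[0,D]$, then $\mathbb E e^{\theta(y-\mathbb Ey)}\le e^{\theta^2D^2/8}$ for all real $\theta$.
3. *Ville's inequality.* A nonnegative supermartingale started at $1$ ever reaches a level $c>0$ with probability at most $1/c$.

## 4 Formulation

### 4.1 Sim-to-real Transfer

The simulator is a known class $\mathcal U$ of models that contains the unknown real environment $\mathcal M^*$. Define
$$\operatorname{Gap}_{\mathcal M}(\pi)=V^*_{\mathcal M}-V^\pi_{\mathcal M}\ge0.$$
The sim-to-real gap is $\operatorname{Gap}(\pi)=\operatorname{Gap}_{\mathcal M^*}(\pi)$.

### 4.2 Domain Randomization

Let $\nu$ be the distribution on $\mathcal U$ obtained by sampling the simulator's parameters uniformly. For finite $\mathcal U$ it is the uniform distribution. For infinite $\mathcal U$, our upper bound allows any $\nu$. The domain randomization oracle returns
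$$\pi_{\rm DR}\in\arg\max_\pi\ \mathbb E_{\mathcal M\sim\nu}V^\pi_{\mathcal M}.$$

## 5 Main Results

The three assumptions in this section are those of Chen et al. The first is in force throughout.

**Assumption 1 (Bounded diameter).** There is $D\ge1$ such that, for every model in $\mathcal U$ and all states $s\ne s'$, some stationary policy leads from $s$ to $s'$ in at most $D$ steps in expectation.

### 5.1 Finite Simulator Class With Separation Condition

**Assumption 2 (Separation).** There is $\delta\in(0,2]$ such that any distinct $\mathcal M_1,\mathcal M_2\in\mathcal U$ satisfy $\|P_{\mathcal M_1}(\cdot\mid s,a)-P_{\mathcal M_2}(\cdot\mid s,a)\|_1\ge\delta$ for some $(s,a)$.

**Theorem 1.** *If $|\mathcal U|=M$ and Assumptions 1 and 2 hold, then*
$$\operatorname{Gap}(\pi_{\rm DR})\le\frac{108\,DM^3\log(MH)}{\delta^2}.$$

Since $\delta\le2$, this implies the original bound $O\big(DM^3\log(MH)\log^2(SMH/\delta)/\delta^4\big)$.

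### 5.2 Finite Simulator Class Without Separation Condition

**Theorem 2.** *If $|\mathcal U|=M$ and Assumption 1 holds, then*
$$\operatorname{Gap}(\pi_{\rm DR})\le15D\sqrt{M^3H\log(MH)}.$$

### 5.3 Infinite Simulator Class

On the set $\mathcal X=\mathcal S\times\mathcal A\times\{\lambda_{\mathcal M}:\mathcal M\in\mathcal U\}$, define
$$f_{\mathcal M}(s,a,\lambda)=P_{\mathcal M}\lambda(s,a),\qquad\mathcal F=\{f_{\mathcal M}:\mathcal M\in\mathcal U\}.$$
Let $N$ be the smallest size of a subset of $\mathcal F$ that approximates every member of $\mathcal F$ within $1/H$ in the supremum norm.

Let $d_e$ be the $1/H$-eluder dimension of $\mathcal F$, taken to be at least $1$. This is the greatest length of a sequence $x_1,x_2,\ldots$ in $\mathcal X$ such that, for some $u\ge1/H$, each index $i$ admits $f,f'\in\mathcal F$ with
$$\sum_{j<i}(f-f')(x_j)^2\le u^2\qquad\text{and}\qquad|(f-f')(x_i)|>u.\tag{2}$$
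Neither $N$ nor $d_e$ changes when the biases are shifted by constants.

Given a distance on $\mathcal U$ with measurable balls, let $\mathcal C_\epsilon$ be the closed ball of radius $\epsilon$ about $\mathcal M^*$.

**Assumption 3 (Smoothness).** For some $\epsilon_0>0$, the map $\mathcal M\mapsto V^{\pi_{\rm DR}}_{\mathcal M}$ is $L$-Lipschitz on $\mathcal C_{\epsilon_0}$.

**Theorem 3.** *Let Assumptions 1 and 3 hold, and let $0\le\epsilon<\epsilon_0$ satisfy $\nu(\mathcal C_\epsilon)>0$. Then*
$$\operatorname{Gap}(\pi_{\rm DR})\le\frac{15D\sqrt{d_eH\log(HN)}}{\nu(\mathcal C_\epsilon)}+L\epsilon+\omega(\epsilon),$$
*where $\omega(\epsilon)=V^*_{\mathcal M^*}-\mathbb E_\nu[V^*_{\mathcal M}\mid\mathcal M\in\mathcal C_\epsilon]$. In particular, if $\mathcal M\mapsto V^*_{\mathcal M}$ is also $L$-Lipschitz on $\mathcal C_{\epsilon_0}$, then $\omega(\epsilon)\le L\epsilon$ and*
$$\operatorname{Gap}(\pi_{\rm DR})=O\!\left(\frac{D\sqrt{d_eH\log(HN)}}{\nu(\mathcal C_\epsilon)}+L\epsilon\right).\tag{3}$$

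The extra condition is automatic when the Lipschitz bound holds for every policy, because a maximum of $L$-Lipschitz functions is $L$-Lipschitz. Chen et al. state (3) under Assumptions 1 and 3 alone. The next result shows that this is not possible.

**Proposition 1.** *For every $H\ge3$ there is an instance satisfying Assumptions 1 and 3 with $D=2$, $d_e=1$, $N\le H$, $L=\epsilon_0=1$ and $\nu(\mathcal C_{1/2})=1/2$, in which $\operatorname{Gap}(\pi_{\rm DR})=(H-1)/4$.*

For this instance, (3) would give $O(\sqrt{H\log H})$. The discrepancy arises in the proof of their Lemma 1. That proof measures each sampled model $\mathcal M$ against $V^*_{\mathcal M^*}$, whereas the base policy is only guaranteed to compete with $V^*_{\mathcal M}$. Proposition 1 is proved in Appendix D.

## 6 Proof Overview

### 6.1 Reducing to Constructing Base Policies

**Lemma 1.** *Suppose a policy $\hat\pi$ satisfies $\operatorname{Gap}_{\mathcal M}(\hat\pi)\le B$ for all $\mathcal M\in\mathcal U$. Then, whenever $\nu(\mathcal C)>0$,*
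$$\mathbb E_\nu[\operatorname{Gap}_{\mathcal M}(\pi_{\rm DR})\mid\mathcal M\in\mathcal C]\le B/\nu(\mathcal C).$$

**Lemma 2.** *Every $\mathcal M\in\mathcal U$ has $0\le\rho_{\mathcal M}\le1$ and $0\le\lambda_{\mathcal M}\le D$. Over $m$ steps in $\mathcal M$ from any state, every policy earns at most $m\rho_{\mathcal M}+D$ in expectation, and $\pi_{\mathcal M}$ earns at least $m\rho_{\mathcal M}-D$.*

Both lemmas are proved in Appendix A.

### 6.2 The Construction of the Base Policies

**With separation.** For each ordered pair of models, the policy repeatedly tries to reach a state-action pair that separates them, navigating as if the first model were true. Every false model is then tested in a pair where the navigation is correct. Appendix B proves the following.

**Theorem 4.** *If $|\mathcal U|=M$ and Assumptions 1 and 2 hold, some policy $\hat\pi$ satisfies $\operatorname{Gap}_{\mathcal M}(\hat\pi)\le108\,DM^2\log(MH)/\delta^2$ for all $\mathcal M\in\mathcal U$.*

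**Without separation.** At equally spaced times, the policy selects a model of nearly maximal gain among those that fit the data well. It follows that model until the next selection. Appendix C proves the following.

**Theorem 5.** *Let Assumption 1 hold and put $d=\min\{d_e,|\mathcal U|\}$. Some policy $\hat\pi$ satisfies, for all $\mathcal M\in\mathcal U$,*
$$\operatorname{Gap}_{\mathcal M}(\hat\pi)\le H\rho_{\mathcal M}+D-V^{\hat\pi}_{\mathcal M}\le15D\sqrt{dH\log(HN)}.$$

**Proof of Theorems 1–3.** For finite classes, apply Lemma 1 with $\mathcal C=\{\mathcal M^*\}$, which has mass $1/M$. Theorem 4 then gives Theorem 1. Theorem 5 gives Theorem 2, since $d,N\le M$.

For Theorem 3, average the identity
$$\operatorname{Gap}(\pi_{\rm DR})=\operatorname{Gap}_{\mathcal M}(\pi_{\rm DR})+\big(V^{\pi_{\rm DR}}_{\mathcal M}-V^{\pi_{\rm DR}}_{\mathcal M^*}\big)+\big(V^*_{\mathcal M^*}-V^*_{\mathcal M}\big)$$
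over $\mathcal M\sim\nu(\cdot\mid\mathcal C_\epsilon)$. Lemma 1 and Theorem 5 bound the first term. The second is at most $L\epsilon$, and the third averages to $\omega(\epsilon)$. ∎

## 7 Conclusion

The upper bounds for domain randomization follow from base policies whose schedules are fixed in advance. The general policy may replan more often than the adaptive one it replaces. This does not affect domain randomization, because the base policy appears only in the analysis. For infinite classes, smoothness of the trained policy's value is not enough, and the optimal values near the real environment must be controlled as well.

## Appendix A. Proofs for Section 6.1

### A.1 Proof of Lemma 1

Maximizing the average value is the same as minimizing the average gap. Hence
$$\mathbb E_\nu\operatorname{Gap}_{\mathcal M}(\pi_{\rm DR})\le\mathbb E_\nu\operatorname{Gap}_{\mathcal M}(\hat\pi)\le B.$$
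Gaps are nonnegative, so the integral on the left remains at most $B$ when restricted to $\mathcal C$. ∎

### A.2 Proof of Lemma 2

We omit the subscript $\mathcal M$. Evaluating (1) at a minimizer and at a maximizer of $\lambda$ gives $0\le\rho\le1$.

It follows from (1) that $P\lambda(s,a)\le\lambda(s)+1$, so $\lambda(s_t)-t$ is a supermartingale with bounded increments under any policy. Travel from a minimizer of $\lambda$ to a state $s'$ in expected time at most $D$. Optional stopping gives $\lambda(s')\le D$.

Finally, (1) gives $R(s,a)\le\rho+\lambda(s)-P\lambda(s,a)$, with equality when $a=\pi_{\mathcal M}(s)$. Sum over $m$ steps and take expectations. The bias terms telescope to a number in $[-D,D]$. ∎

## Appendix B. The Base Policy With Separation

**Algorithm 1.** Set $m=\lfloor2D\rfloor+1$ and $n=\lceil32\log(MH)/\delta^2\rceil$.

1. For each ordered pair $(\mathcal M_1,\mathcal M_2)$ of distinct models, fix a pair $(s^\circ,a^\circ)$ as in Assumption 2 and run $n$ trials of $m$ steps each. Within a trial, play $a^\circ$ at $s^\circ$. Elsewhere, follow a policy that, in $\mathcal M_1$, reaches $s^\circ$ from the trial's initial state in expected time at most $D$.
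2. Choose a model $\widehat{\mathcal M}$ that maximizes the likelihood of the observed transitions, and follow $\pi_{\widehat{\mathcal M}}$ from then on.

**Proof of Theorem 4.** Let $\mathcal M$ be the true model. Step 1 lasts $T=M(M-1)nm$ steps. We show that the gap is at most $T+2D+1$. This is trivial if $T\ge H$, so assume $T<H$. We use the classical Bhattacharyya bound on the error of a likelihood test.

Fix $\mathcal M'\ne\mathcal M$. Given the history before a trial, let $Q$ and $Q'$ be the laws of that trial under $\mathcal M$ and $\mathcal M'$. Put $\alpha=\sum\sqrt{QQ'}\le1$. By Cauchy–Schwarz,
$$\|Q-Q'\|_1^2\le\sum\big(\sqrt Q-\sqrt{Q'}\big)^2\sum\big(\sqrt Q+\sqrt{Q'}\big)^2=4(1-\alpha^2).$$

Now consider a trial for the pair $(\mathcal M,\mathcal M')$. Let $q,q'$ be the probabilities under $Q,Q'$ that it plays $(s^\circ,a^\circ)$, and let $p,p'$ be the two next-state distributions at that pair. Markov's inequality gives $q\ge1/2$. Record only the state following the first such play, or the fact that none occurred. This cannot increase the $\ell_1$ distance, so
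$$\|Q-Q'\|_1\ge\|qp-q'p'\|_1+|q-q'|\ge q\|p-p'\|_1\ge\delta/2.$$
Each of these $n$ trials therefore has $\alpha\le\sqrt{1-\delta^2/16}\le e^{-\delta^2/32}$.

Let $Y$ be the likelihood ratio of $\mathcal M'$ to $\mathcal M$ after step 1. Each trial multiplies $\sqrt Y$ by a factor whose conditional mean is that trial's $\alpha$. Thus
$$\Pr(Y\ge1)\le\mathbb E\sqrt Y\le e^{-n\delta^2/32}\le\frac1{MH}.$$
A union bound gives $\Pr(\widehat{\mathcal M}\ne\mathcal M)\le1/H$.

By Lemma 2, the policy earns at least $(H-T)\rho_{\mathcal M}-D-1$, while $V^*_{\mathcal M}\le H\rho_{\mathcal M}+D$. This proves the claimed bound on the gap. Since $m\le2D+1\le3D$ and $n\le36\log(MH)/\delta^2$,
$$T+2D+1\le3DnM^2\le108\,DM^2\log(MH)/\delta^2.\qquad∎$$

## Appendix C. The Base Policy Without Separation

### C.1 The Algorithm

If $d>H$, every policy satisfies Theorem 5 by Lemma 2. Assume $d\le H$, and set
$$\tau=\big\lceil\sqrt{H/d}\,\big\rceil,\qquad\beta=3D^2\log(HN).$$
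Let $\mathcal M_t$ denote the model in use at step $t$. Define the regression data and the squared loss by
$$x_t=(s_t,a_t,\lambda_{\mathcal M_t}),\qquad y_t=\lambda_{\mathcal M_t}(s_{t+1}),\qquad\mathcal L_n(f)=\sum_{t\le n}(f(x_t)-y_t)^2.$$

**Algorithm 2.** After $n=0,\tau,2\tau,\ldots$ steps, do the following.

1. Form the set $\mathcal U_n=\{\mathcal M'\in\mathcal U:\mathcal L_n(f_{\mathcal M'})\le\inf_{f\in\mathcal F}\mathcal L_n(f)+\beta\}$.
2. Choose $\mathcal M'\in\mathcal U_n$ whose gain is within $1/H$ of the supremum over $\mathcal U_n$.
3. Follow $\pi_{\mathcal M'}$ for the next $\tau$ steps, or until the horizon ends.

There are finitely many histories, so fixing one choice for each defines a deterministic policy $\hat\pi$.

For the analysis, let $\mathcal M\in\mathcal U$ be the true model, and write
$$f^*=f_{\mathcal M},\qquad g_t=f_{\mathcal M_t}-f^*,\qquad\xi_t=y_t-f^*(x_t).$$
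Given the history through $a_t$, the point $x_t$ is known and $\xi_t$ has mean zero. By Lemma 2, $y_t$ and all functions in $\mathcal F$ take values in $[0,D]$.

### C.2 The Chosen Models Are Optimistic and Fit the Older Data

**Lemma 3.** *With probability at least $1-1/H$, every $t\le H$ satisfies*
$$\rho_{\mathcal M_t}\ge\rho_{\mathcal M}-1/H\qquad\text{and}\qquad\sum_{j\le t-\tau}g_t(x_j)^2\le4\beta.\tag{4}$$

*Proof.* For $f\in\mathcal F$, put $\Delta_j=f(x_j)-f^*(x_j)$. Expanding the squares gives
$$\mathcal L_n(f)-\mathcal L_n(f^*)=\tfrac12\sum_{j\le n}\Delta_j^2-Z_n(f),\qquad Z_n(f)=\sum_{j\le n}\big(2\xi_j\Delta_j-\tfrac12\Delta_j^2\big).\tag{5}$$
Hoeffding's lemma with $\theta=2\Delta_j/D^2$ shows that $\exp(Z_n(f)/D^2)$ is a supermartingale. Apply Ville's inequality to each of the $N$ functions in a $1/H$-cover. With probability at least $1-1/H$, all of them satisfy $Z_n\le D^2\log(HN)$ for all $n\le H$.

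As a function of $v=f(x_j)\in[0,D]$, the $j$th summand of $Z_n$ has derivative $2y_j-f^*(x_j)-v\in[-2D,2D]$. On the same event, therefore,
$$Z_n(f)\le D^2\log(HN)+2D\le\beta\qquad\text{for all }f\in\mathcal F\text{ and }n\le H.$$

Let $n\ge t-\tau$ be the time at which $\mathcal M_t$ was chosen. By (5), $\mathcal L_n(f^*)\le\mathcal L_n(f)+\beta$ for every $f$. Hence $\mathcal M\in\mathcal U_n$, which gives the first claim. Since $\mathcal M_t\in\mathcal U_n$, we also have $\mathcal L_n(f_{\mathcal M_t})-\mathcal L_n(f^*)\le\beta$. Then (5) yields $\frac12\sum_{j\le n}g_t(x_j)^2\le2\beta$, which gives the second. ∎

### C.3 The Delay Has Only an Additive Cost

**Lemma 4.** *If (4) holds for all $t\le H$, then*
$$\sum_{t=1}^H|g_t(x_t)|\le Dd\tau+4\sqrt{\beta dH}.$$

*Proof.* Fix $u\ge1/H$ and start with empty bins numbered $1,2,\ldots$. Go through the times $t$ with $|g_t(x_t)|>u$ in increasing order. Put each in the first bin whose current contents $J$ satisfy $\sum_{j\in J}g_t(x_j)^2\le u^2$.

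*Each bin receives at most $d$ times.* Its points, in order, satisfy (2) with the pairs $(f_{\mathcal M_t},f^*)$, so there are at most $d_e$ of them. If $j<t$ share a bin, then $|g_t(x_j)|\le u<|g_j(x_j)|$, so $\mathcal M_j\ne\mathcal M_t$. Hence there are also at most $|\mathcal U|$ of them.

*At most $\tau+4\beta/u^2$ bins are used.* When $t$ is placed, at most $\tau-1$ bins contain a time later than $t-\tau$. Every other bin that $t$ skips contributes more than $u^2$ to the sum in (4). Thus $t$ skips at most $\tau-1+4\beta/u^2$ bins.

It follows that $\#\{t:|g_t(x_t)|>u\}\le d(\tau+4\beta/u^2)$. Use this bound above $u_0=2\sqrt{\beta d/H}\ge1/H$, and the trivial bound $H$ below it:
$$\sum_{t=1}^H|g_t(x_t)|=\int_0^D\#\{t:|g_t(x_t)|>u\}\,du\le Hu_0+Dd\tau+\frac{4\beta d}{u_0}=Dd\tau+4\sqrt{\beta dH}.\qquad∎$$

### C.4 Proof of Theorem 5

The first inequality of the theorem follows from Lemma 2. For the second, note that $a_t=\pi_{\mathcal M_t}(s_t)$, so equation (1) for $\mathcal M_t$ reads
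$$\rho_{\mathcal M_t}-R(s_t,a_t)=g_t(x_t)-\xi_t+\big[\lambda_{\mathcal M_t}(s_{t+1})-\lambda_{\mathcal M_t}(s_t)\big].$$
The terms $\xi_t$ have mean zero. Within each of the $\lceil H/\tau\rceil$ blocks, the bracketed terms telescope to at most $D$. Therefore
$$H\rho_{\mathcal M}-V^{\hat\pi}_{\mathcal M}\le D\lceil H/\tau\rceil+\mathbb E\sum_{t=1}^H\big(\rho_{\mathcal M}-\rho_{\mathcal M_t}+g_t(x_t)\big).$$

On the event of Lemma 3, the last sum is at most $1+Dd\tau+4\sqrt{\beta dH}$, by (4) and Lemma 4. The sum never exceeds $H(1+D)$, so the complementary event contributes at most $1+D$ to the expectation. Hence
$$H\rho_{\mathcal M}+D-V^{\hat\pi}_{\mathcal M}\le D\lceil H/\tau\rceil+Dd\tau+4\sqrt{\beta dH}+(2+2D).$$

Because $1\le d\le H$, both $\lceil H/\tau\rceil$ and $d\tau$ are at most $2\sqrt{dH}$. The four terms on the right are thus at most $2$, $2$, $4\sqrt3$ and $4$ times $D\sqrt{dH\log(HN)}$. These coefficients sum to less than $15$. ∎

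## Appendix D. Proof of Proposition 1

The example adapts the rarely useful action in Proposition 2 of Chen et al.

**The instance.** Let $\mathcal S=\{0,1\}$, $s_1=0$ and $R(s,a)=s$. There are two actions. From either state, the *safe* action leads to state $1$ with probability $1/2$. In the model $\mathcal M_\theta$, the *risky* action does so with probability
$$p_\theta=\tfrac14+\tfrac12\theta^H,\qquad\theta\in[0,1].$$
Sample $\theta$ uniformly, use the distance $|\theta-\theta'|$, and let $\mathcal M^*=\mathcal M_1$. Then $\nu(\mathcal C_{1/2})=1/2$, and the safe action shows that Assumption 1 holds with $D=2$.

Transitions do not depend on the current state, so (1) forces $\lambda_{\mathcal M_\theta}(s)=s$. Thus $f_{\mathcal M_\theta}$ equals $1/2$ at safe inputs and $p_\theta$ at all risky inputs. It follows that $d_e=1$ and $N\le H$.

**The oracle's policy.** For any policy $\pi$, let $q$ be the probability that it takes the risky action during the first $H-1$ steps. This probability does not depend on $\theta$, because the models agree until that action is first taken. The expected number $n_\theta$ of risky actions in those steps lies in $[q,(H-1)q]$. Since $p_\theta-\frac12\le\frac14\theta^H$,
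$$V^\pi_{\mathcal M_\theta}-\frac{H-1}2=\big(p_\theta-\tfrac12\big)n_\theta\le q\big(p_\theta-\tfrac12\big)+(H-2)q\,\frac{\theta^H}4\le\frac q4\big(H\theta^H-1\big).$$
The right side has average $-q/(4(H+1))$, while always playing safe makes the left side zero. Every oracle policy therefore has $q=0$.

Consequently $V^{\pi_{\rm DR}}_{\mathcal M_\theta}=(H-1)/2$ for all $\theta$, and Assumption 3 holds with any $L\ge0$. But $V^*_{\mathcal M^*}=3(H-1)/4$, so the gap is $(H-1)/4$. ∎

The argument uses only $p_1=3/4$ and $p_\theta\le\frac14+\frac12\theta^H$. It therefore also applies to the family with $p_1=3/4$ and $p_\theta=\frac14-\frac\theta8$ for $\theta<1$, which does not depend on $H$.
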